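# A short proof of the verification criteria for strong current-state and initial-state opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang, Zhang, Li and Chen showed that strong current-state opacity and strong initial-state opacity of a partially-observed nondeterministic finite-state automaton can be verified on a concurrent composition with the observer of its non-secret part. We give a short, self-contained proof of both criteria and of their criterion for strong infinite-step opacity. The only calculation is one line long, and it lists the reachable states of the composition. Read against this list, each criterion restates the corresponding definition. No theorem on observers or products of automata is invoked, and neither liveness nor the absence of unobservable cycles is assumed. In the unit-cost random-access model, each criterion can be checked in time $O(|\Sigma||X|^2 2^{|X\setminus X_S|})$, where $X$, $X_S$ and $\Sigma$ are the sets of states, secret states and events.

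**Key words:** discrete-event system, strong current-state opacity, strong initial-state opacity, observer, concurrent composition.

## 1 Introduction

A system is opaque when an intruder who knows its model, and sees some of its events, can never be certain of a secret. The notion comes from the analysis of security protocols [3]. For discrete-event systems, the basic state-based versions are current-state opacity [4] and initial-state opacity [5]; see [6] for a recent survey.

These versions may still let the intruder deduce that a secret state was visited at some unknown moment. Strong $K$-step opacity [7] and strong infinite-step opacity (Inf-SSO) [8] address this weakness. In the same spirit, Han et al. [1,2] introduced *strong current-state opacity* (SCSO) and *strong initial-state opacity* (SISO). These require every run that ends, respectively starts, in a secret state to look like a run that avoids secret states altogether. Their main theorem characterizes SCSO by the absence of certain states in a concurrent composition, and parallel theorems treat SISO and Inf-SSO.

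The proofs in [1] treat the two implications separately. Each passes through the composition, the observer and the non-secret subautomaton, and relies on the known correctness of the observer. The argument is repeated for SISO and omitted for Inf-SSO. The composition method is reviewed in [9], and proofs of the same two-part form are used for $K$-step properties in [10,11,12]. A different and less efficient test for SCSO, which determinizes a product, appears in [13]. One can also express opacity as an inclusion of regular languages, as in [14], and appeal to the general theory of automata.

This paper contributes a shorter proof.

- We compute the reachable states of the composition directly (Lemma 3.1). The computation uses only the cutting and joining of runs, and the fact that the sequences observed as $a_1\cdots a_m$ form the set $Ua_1U\cdots a_mU$, where $U$ is the set of unobservable sequences.
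- From this lemma we read off both directions of Theorems 3.1, 4.1 and 5.1 of [1]. They keep their numbers here and hold for every partially-observed nondeterministic finite-state automaton.
- We recover the running times stated in [1] and [2], in the form $O(|\Sigma||X|^2 2^{|X\setminus X_S|})$ for the unit-cost model.

The definitions and criteria are those of [1], and the ideas used are classical. Lemma 3.1 is a form of the invariant behind the subset construction of Rabin and Scott [15]. Pairs consisting of a state and a set of states are standard in inclusion testing [16]. The closest statement we know is the description in [17, Section 4] of the reachable states of a deterministic automaton composed with its own observer. Treating $\emptyset$ as an ordinary observer state follows [9,12]. What we add is the reduction of all three criteria, including the observer's part in them, to one calculation. Our comparisons of proofs refer to the preprint [1]; from the journal version [2] we use only the time bound in its abstract.

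Section 2 fixes the notation. Section 3 proves the lemma and the criterion for SCSO. Section 4 treats SISO, and Section 5 closes with Inf-SSO.

## 2 Preliminaries

### 2.1 System model

A system is a nondeterministic finite-state automaton (NFA) $G=(X,\Sigma,\delta,X_0)$. Here $X$ and $\Sigma$ are finite nonempty sets of states and events, $\delta:X\times\Sigma\to2^X$ is the transition function, and $X_0\subseteq X$ is the set of initial states.

A *run* $x_0\xrightarrow{s}x_n$ under $s=\sigma_1\cdots\sigma_n$, $n\ge0$, is a path $x_0\xrightarrow{\sigma_1}x_1\cdots\xrightarrow{\sigma_n}x_n$ with $x_i\in\delta(x_{i-1},\sigma_i)$ for $1\le i\le n$. It is *initial* if it starts in an initial state. We write $\delta(x,s)$ for the set of last states of the runs from $x$ under $s$.

The set $\Sigma$ is the disjoint union of the observable events $\Sigma_o$ and the unobservable events $\Sigma_{uo}$. The projection $P:\Sigma^*\to\Sigma_o^*$ erases unobservable events, and $P(s)$ is the *observation* of a run under $s$. Put $U=\Sigma_{uo}^*$. A sequence has observation $a_1\cdots a_m$ exactly when it consists of these events, in order, with unobservable sequences before, between and after them:

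$$P^{-1}(a_1\cdots a_m)=Ua_1U\cdots a_mU\qquad(m\ge0,\ a_i\in\Sigma_o).\tag{1}$$

### 2.2 Non-secret runs

Fix a set $X_S\subseteq X$ of secret states, and let $X_{NS}=X_0\setminus X_S$. A run is *non-secret* if none of its states lies in $X_S$.

The *non-secret subautomaton* $G_{dss}$ is obtained from $G$ by removing the secret states and their transitions, and keeping the part reachable from the initial set $X_{NS}$. Its initial runs are exactly the non-secret initial runs of $G$.

For a set $q$ of states of $G_{dss}$ and a language $L\subseteq\Sigma^*$, let $q\cdot L$ be the set of last states of the runs of $G_{dss}$ that start in $q$ and whose event sequence is in $L$. A run under $ss'$ is a run under $s$ followed by a run under $s'$. Hence

$$(q\cdot L)\cdot L'=q\cdot(LL').\tag{2}$$

Clearly $\emptyset\cdot L=\emptyset$. For $\alpha\in\Sigma_o^*$, define $N(\alpha)=X_{NS}\cdot P^{-1}(\alpha)$. By this definition,

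$$N(\alpha)\ne\emptyset\iff G\text{ has a non-secret initial run with observation }\alpha.\tag{3}$$

## 3 Strong current-state opacity

### 3.1 Notion of strong current-state opacity

**Definition 3.1 (SCSO [1]).** The system $G$ is *strongly current-state opaque* with respect to $\Sigma_o$ and $X_S$ if, for every initial run $x_0\xrightarrow{s}x$ with $x\in X_S$, some non-secret initial run has observation $P(s)$.

### 3.2 Verifying strong current-state opacity

The *observer* $Obs(G_{dss})$ is the partial deterministic automaton whose states are nonempty sets of states of $G_{dss}$. It starts from $q_0=X_{NS}\cdot U$. For $\sigma\in\Sigma_o$, its transition $\delta^{obs}_{dss}(q,\sigma)$ equals $q\cdot\sigma U$ if that set is nonempty, and is undefined otherwise.

We state the composition of [1] for an arbitrary left factor, so that it also serves in Section 4.

**Definition 3.2 (Concurrent composition [1]).** Let $H$ be an NFA whose events belong to $\Sigma$. The *concurrent composition* $Cc(H,Obs(G_{dss}))$ is the reachable part of the following NFA. Its states are the pairs $(x,q)$, where $x$ is a state of $H$ and $q$ is a set of states of $G_{dss}$. Its initial states are the pairs $(x_0,q_0)$ with $x_0$ initial in $H$. For each transition $x\xrightarrow{\sigma}x'$ of $H$ and each $q$, it has one transition from $(x,q)$ to $(x',q')$, labelled $(\sigma,P(\sigma))$, where

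$$q'=\begin{cases}
q&\text{if }\sigma\in\Sigma_{uo},\\
\delta^{obs}_{dss}(q,\sigma)&\text{if }\sigma\in\Sigma_o,\ q\neq\emptyset\text{ and }\delta^{obs}_{dss}(q,\sigma)\text{ is defined},\\
\emptyset&\text{otherwise.}
\end{cases}\tag{4}$$

A state $(x,\emptyset)$ of $Cc(G,Obs(G_{dss}))$ with $x\in X_S$ is called a *leaking secret state*.

The restriction to the reachable part is implicit in [1]. We allow $X_{NS}=\emptyset$, in which case the composition starts with $q_0=\emptyset$.

**Lemma 3.1.** *The states of $Cc(H,Obs(G_{dss}))$ are exactly the pairs $(x,N(P(s)))$ such that $H$ has an initial run $x_0\xrightarrow{s}x$.*

**Proof.** The last case of (4) occurs only when $\sigma$ is observable and $q\cdot\sigma U=\emptyset$. So (4) says that an unobservable event leaves $q$ unchanged, and an observable event $\sigma$ replaces $q$ by $q\cdot\sigma U$.

This update is always defined. Thus the initial runs of the composition are the initial runs of $H$, with the second component updated along the way. After a run under $s$ with $P(s)=a_1\cdots a_m$, that component is

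$$\bigl(\cdots\bigl((X_{NS}\cdot U)\cdot a_1U\bigr)\cdots\bigr)\cdot a_mU\;\overset{(2)}{=}\;X_{NS}\cdot(Ua_1U\cdots a_mU)\;\overset{(1)}{=}\;N(P(s)).\qquad\square$$

**Theorem 3.1 ([1]).** *Let $G$ be an NFA with observable events $\Sigma_o$ and secret states $X_S$. Then $G$ is SCSO if and only if $Cc(G,Obs(G_{dss}))$ has no leaking secret state.*

**Proof.** By (3), $G$ is SCSO if and only if $N(P(s))\neq\emptyset$ for every initial run $x_0\xrightarrow{s}x$ with $x\in X_S$. By Lemma 3.1 with $H=G$, this says that no state $(x,q)$ of the composition has $x\in X_S$ and $q=\emptyset$. $\square$

**Example 3.1.** Let $X=\{0,1,2,3\}$, $X_0=\{0,1\}$, $X_S=\{1\}$, $\Sigma_o=\{a,b\}$ and $\Sigma_{uo}=\{u\}$, with transitions

$$0\xrightarrow{u}2,\qquad 2\xrightarrow{a}2,\qquad 1\xrightarrow{a}1,\qquad 1\xrightarrow{b}3.$$

Then $N(\epsilon)=\{0,2\}$, $N(a^n)=\{2\}$ for $n\geq1$, and $N(\alpha)=\emptyset$ whenever $\alpha$ contains $b$. By Lemma 3.1, the states of the composition are

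$$(0,\{0,2\}),\quad(1,\{0,2\}),\quad(2,\{0,2\}),\quad(1,\{2\}),\quad(2,\{2\}),\quad(3,\emptyset).$$

None is a leaking secret state, so $G$ is SCSO. Adding the transition $3\xrightarrow{a}1$ creates the leaking secret state $(1,\emptyset)$.

**Remark 3.1.** The route through language inclusion needs the correctness of four constructions: removal of unobservable events, determinization, complementation and product. It must then identify the result with Definition 3.2. The proof above needs none of these results. It also needs no separate converse, since Lemma 3.1 is an equality of sets.

It remains to bound the running time. We use the unit-cost random-access model, in which a subset of $X\setminus X_S$ can serve as an array index.

**Proposition 3.1.** *If $H$ is $G$ or a subautomaton of $G$, all states of $Cc(H,Obs(G_{dss}))$ can be listed in time $O(|\Sigma||X|^2 2^{|X\setminus X_S|})$.*

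**Proof.** Let $k=|X\setminus X_S|$. In time $O(|\Sigma||X|^2)$, build $G_{dss}$ and merge its unobservable transitions into one directed graph with at most $|X|^2$ edges. One search in this graph gives $q_0$.

Each set $q\cdot\sigma U$ is found in time $O(|X|^2)$, by one scan of the $\sigma$-transitions followed by one such search. Tabulating these sets for all $q$ and all $\sigma\in\Sigma_o$ therefore takes time $O(|\Sigma_o||X|^22^k)$.

The composition has at most $|X|2^k$ states and $|\Sigma||X|^22^k$ transitions, and each transition is obtained in constant time from the table. Breadth-first search lists the states within the stated bound. $\square$

Hence SCSO can be verified within this time. The bound implies the bound $O(|X|^4|\Sigma_o||\Sigma_{uo}||\Sigma|2^{|X|})$ of [1], which is meaningful when $\Sigma_o$ and $\Sigma_{uo}$ are both nonempty. It also implies the bound of [2],

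$$O\bigl((|\Sigma||X|^2+|\Sigma_o||X\setminus X_S|^2(1+|\Sigma_{uo}|))\,2^{|X\setminus X_S|}\bigr).$$

## 4 Strong initial-state opacity

### 4.1 Notion of strong initial-state opacity

**Definition 4.1 (SISO [1]).** The system $G$ is *strongly initial-state opaque* with respect to $\Sigma_o$ and $X_S$ if, for every run $x_0\xrightarrow{s}x$ with $x_0\in X_0\cap X_S$, some non-secret initial run has observation $P(s)$.

### 4.2 Verifying strong initial-state opacity

The *initial-secret subautomaton* $\hat G$ is the part of $G$ reachable from $X_0\cap X_S$, with this set as its initial set. Its initial runs are exactly the runs of $G$ that start in $X_0\cap X_S$. A state of $Cc(\hat G,Obs(G_{dss}))$ is *leaking* if its second component is empty.

**Theorem 4.1 ([1]).** *Let $G$ be an NFA with observable events $\Sigma_o$ and secret states $X_S$. Then $G$ is SISO if and only if $Cc(\hat G,Obs(G_{dss}))$ has no leaking state.*

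**Proof.** By (3), $G$ is SISO if and only if $N(P(s))\ne\emptyset$ for every initial run $x_0\xrightarrow{s}x$ of $\hat G$. By Lemma 3.1 with $H=\hat G$, these sets $N(P(s))$ are exactly the second components of the states of the composition. $\square$

**Remark 4.1.** One graph search produces $\hat G$. By Proposition 3.1, SISO can therefore also be verified in time $O(|\Sigma||X|^22^{|X\setminus X_S|})$.

**Example 4.1.** For the four-transition system of Example 3.1, the states of $Cc(\hat G,Obs(G_{dss}))$ are $(1,\{0,2\})$, $(1,\{2\})$ and $(3,\emptyset)$. The last is leaking, so the system is SCSO but not SISO.

## 5 Concluding remarks

Lemma 3.1 assumes no relation between $H$ and $G$ beyond their events. The criteria differ only in which runs must have a non-secret counterpart. The remaining criterion of [1], stated there without proof, follows in the same way.

**Definition 5.1 (Inf-SSO [1]).** The system $G$ is *strongly infinite-step opaque* with respect to $\Sigma_o$ and $X_S$ if the following holds. Whenever $x_0\xrightarrow{s}x$ is an initial run and $\delta(x_0,s_1)\cap X_S\ne\emptyset$ for some prefix $s_1$ of $s$, some non-secret initial run has observation $P(s)$.

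**Theorem 5.1 ([1]).** *Let $G$ be an NFA with observable events $\Sigma_o$ and secret states $X_S$. Then $G$ is Inf-SSO if and only if no state of $Cc(G,Obs(G_{dss}))$ has an empty second component.*

**Proof.** An initial run that fails the prefix condition of Definition 5.1 is non-secret, and so serves as its own counterpart. By (3), $G$ is therefore Inf-SSO if and only if $N(P(s))\neq\emptyset$ for every initial run $x_0\xrightarrow{s}x$. Apply Lemma 3.1 with $H=G$. $\square$

By Proposition 3.1, this criterion has the same time bound as the other two.

## References

[1] X. Han, K. Zhang, J. Zhang, Z. Li and Z. Chen. Strong current-state and initial-state opacity of discrete-event systems. arXiv:2109.05475, 2021.

[2] X. Han, K. Zhang, J. Zhang, Z. Li and Z. Chen. Strong current-state and initial-state opacity of discrete-event systems. *Automatica*, 148:110756, 2023.

[3] L. Mazaré. Using unification for opacity properties. In *Proc. Workshop on Issues in the Theory of Security*, 165–176, 2004.

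[4] A. Saboori and C. N. Hadjicostis. Notions of security and opacity in discrete event systems. In *Proc. 46th IEEE Conference on Decision and Control*, 5056–5061, 2007.

[5] A. Saboori and C. N. Hadjicostis. Verification of initial-state opacity in security applications of discrete event systems. *Information Sciences*, 246:115–132, 2013.

[6] X. Yin. Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713, 2026.

[7] Y. Falcone and H. Marchand. Enforcement and validation (at runtime) of various notions of opacity. *Discrete Event Dynamic Systems*, 25:531–570, 2015.

[8] Z. Ma, X. Yin and Z. Li. Verification and enforcement of strong infinite- and $k$-step opacity using state recognizers. *Automatica*, 133:109838, 2021.

[9] K. Zhang. A unified concurrent-composition method to state/event inference and concealment in discrete-event systems. arXiv:2111.02824, 2021.

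[10] X. Han, K. Zhang and Z. Li. Verification of strong $K$-step opacity for discrete-event systems. arXiv:2204.04698, 2022.

[11] X. Han, K. Zhang and Z. Li. Verification and enforcement of strong state-based opacity for discrete-event systems. arXiv:2401.10363, 2024.

[12] J. Balun and T. Masopust. Verifying weak and strong $k$-step opacity in discrete-event systems. arXiv:2204.01286, 2022.

[13] K. Zhang, X. Han, A. Giua and C. Seatzu. High-order observers and high-order state-estimation-based properties of discrete-event systems. arXiv:2408.06141, 2024.

[14] A. Wintenberg, M. Blischke, S. Lafortune and N. Ozay. A general language-based framework for specifying and verifying notions of opacity. arXiv:2103.10501, 2021.

[15] M. O. Rabin and D. Scott. Finite automata and their decision problems. *IBM Journal of Research and Development*, 3(2):114–125, 1959.

[16] M. De Wulf, L. Doyen, T. A. Henzinger and J.-F. Raskin. Antichains: A new algorithm for checking universality of finite automata. In *Proc. Computer Aided Verification*, LNCS 4144, 17–30, 2006.

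[17] R. H. Moulton et al. Using subobservers to synthesize opacity-enforcing supervisors. arXiv:2110.04334, 2021.
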